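# A Simple Proof of the Generalization Bound for Sparse Shrunk Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse shrunk additive model (SSAM) is an $\ell_1$-regularized estimator on a data dependent hypothesis space. Its excess risk bound, the main theorem of Liu et al. (2020), was derived from empirical covering numbers, a uniform concentration inequality for empirical processes, and concentration in Hilbert space. We give a short proof whose only concentration tools are the scalar inequalities of Bernstein and Hoeffding. The idea is to round the coefficients at random, so that one union bound controls the whole hypothesis space. The proof covers every parameter range of the original theorem, and shows that only the first term in each of its exponents is needed.

## 1. Introduction

Additive models with interactions allow nonlinear regression and feature selection to be carried out together. SSAM (Liu et al., 2020) assigns a kernel to each group of $k$ features, centers these kernels at the samples, and penalizes the coefficients in $\ell_1$. The kernels need not be symmetric or positive definite.

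Three things make the analysis difficult. The hypothesis space depends on the sample, the a priori bound on the coefficients grows with the sample size $m$, and the regularization parameter may be far below $m^{-1/2}$. The usual treatment (Shi et al., 2011) estimates the empirical covering numbers of an $\ell_1$ ball of kernel sections. It then applies the uniform inequality of Wu et al. (2007), which rests on chaining and Talagrand-type concentration. Liu et al. (2020) take this route. For a single kernel, the analysis was refined by Guo & Shi (2013), and by Shi et al. (2019), who sharpened both the covering estimate and the rates.

This paper replaces that machinery with a direct computation. Its contributions are:

- A self-contained proof of Theorem 1 of Liu et al. (2020), consisting of one short lemma and two propositions.
- A stronger conclusion from the same proof. With regularization parameter $\lambda=m^{-\theta}$ and regularity $r$, the excess risk is $O(m^{-\theta\min\{2r,1\}})$ for every admissible $\theta$.

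## 2. Sparse Shrunk Additive Models

### 2.1. The estimator

Let $\mathcal X\subset\mathbb R^n$ be bounded and let $\mathcal Y\subset[-1,1]$. The sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ is drawn independently from a distribution $\rho$ on $\mathcal X\times\mathcal Y$. Put $f_\rho(x)=\mathbb E[y\mid x]$ and

$$\mathcal E(f)=\int(y-f(x))^2d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(y_i-f(x_i))^2,\qquad \Delta(f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho).$$

We write $\|\cdot\|$ for the $L^2$ norm under $\rho$ or the relevant marginal. Thus $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2$.

Fix $1\le k\le n$ and let $d=\binom nk$. For $1\le j\le d$, let $x^{(j)}\in\mathcal X^{(j)}\subset\mathbb R^k$ be the $j$-th group of $k$ coordinates of $x$, and let $\rho_j$ be its distribution. Let $K^{(j)}$ be a continuous function on $\mathcal X^{(j)}\times\mathcal X^{(j)}$ with $|K^{(j)}|\le1$. For $\alpha\in\mathbb R^{md}$, define

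$$f_\alpha(x)=\sum_{j=1}^d\sum_{t=1}^m\alpha_t^{(j)}K^{(j)}(x_t^{(j)},x^{(j)}).$$

The SSAM predictor is $f_{\mathbf z}=f_{\hat\alpha}$, where

$$\hat\alpha\in\arg\min_\alpha\big\{\mathcal E_{\mathbf z}(f_\alpha)+\lambda\|\alpha\|_1\big\}.\tag{1}$$

### 2.2. Comparisons with the related analyses

Table 1 compares our proof with the one outlined in Section 4 of Liu et al. (2020).

*Table 1. Ingredients of the two proofs.*

| Task | Liu et al. (2020) | This paper |
|---|---|---|
| Using smoothness | Empirical covering numbers of an $\ell_1$ ball | Taylor expansion on one grid |
| Sample error | Uniform inequality for empirical processes | Rounding and a union bound |
| Hypothesis error | Concentration in Hilbert space | Scalar concentration |
| Approximation error | Polar decomposition and spectral calculus | One spectral inequality |
| Final exponent | Minimum of three or four terms | One term |

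The ideas we use have clear precedents. Random sparsification of an $\ell_1$ combination is Maurey's method (Pisier, 1981), and we use it in the form of independent rounding (Raghavan & Thompson, 1987). The closest earlier arguments are those of Huang et al. (2008) and Klusowski & Barron (2016). They combine Maurey's method with complexity weights on a countable class to analyze truncated $\ell_1$-penalized estimators.

The gain from randomizing only small remainders appears in Makovoz (1996) and, for higher smoothness, in Siegel & Xu (2024). Dalalyan et al. (2017) show in fixed design that a dictionary close to a small subspace permits a small $\lambda$. Lemma 1 below is the sample compression argument (Littlestone & Warmuth, 1986). The comparison function in Proposition 2 is the one in equations (9) and (10) of Liu et al. (2020). Our contribution is to combine these ideas into an elementary proof for a sample dependent dictionary.

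## 3. Theoretical Analysis

Define operators on $L^2(\rho_j)$ by

$$L_jh(v)=\int K^{(j)}(u,v)h(u)\,d\rho_j(u),\qquad T_j=L_jL_j^*.$$

The positive operator $T_j$ is the one whose powers Liu et al. (2020) define, under the name $L_{\tilde K^{(j)}}$.

**Assumption 1.** *There are $r>0$ and $g_\rho^{(j)}\in L^2(\rho_j)$ such that $f_\rho(x)=\sum_jf_\rho^{(j)}(x^{(j)})$ with $f_\rho^{(j)}=T_j^rg_\rho^{(j)}$.*

**Assumption 2.** *There are $s>0$, $c_s>0$ and bounded measurable functions $c^{(j)}_\beta$, indexed by the multi-indices $\beta$ with $|\beta|<s$, such that for all $j$ and all $u,v,v_0\in\mathcal X^{(j)}$,*

$$\Big|K^{(j)}(u,v)-\sum_{|\beta|<s}c_\beta^{(j)}(u,v_0)(v-v_0)^\beta\Big|\le c_s\|v-v_0\|_2^s.$$

This is implied by Assumption 2 of Liu et al. (2020). It holds for $\mathcal C^s$ kernels by Taylor's theorem, and the Hölder inequality displayed there is the case in which the polynomial is the constant $K^{(j)}(u,v_0)$.

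**Remark 1.** We have made explicit two conventions on which the original proof relies.

First, $\mathcal X$ is bounded. The exponent $p$ below comes from the covering estimate of Shi et al. (2011) for compact domains. Remark 2 treats unbounded domains.

Second, $L_j$ integrates over the variable that holds the centers $x_t^{(j)}$. Equation (10) of Liu et al. (2020) requires this, although their displayed operator integrates over the other variable. The two agree for symmetric kernels. In general the orientations must match: if $K(u,v)=u$ and $y=x$ is uniform on $[-1,1]$, then $f_\rho$ satisfies the transposed assumption, but every $f_\alpha$ is constant.

**Definition 1.** *The truncation of $f$ is $\pi(f)=\max\{-1,\min\{f,1\}\}$.*

Set

$$p=\begin{cases}2k/(k+2s),&0<s\le1,\\ 2k/(k+2),&1<s\le1+k/2,\\ k/s,&s>1+k/2,\end{cases}\qquad\qquad q=\frac{k+2s}{2k+2s}.$$

In all three cases $p\ge 2k/(k+2s)$, so $\frac2{2+p}\le q<1$. The result to be proved is the following.

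**Theorem 1** (Liu et al., 2020). *Suppose Assumptions 1 and 2 hold, and let $\lambda=m^{-\theta}$ with $0<\theta<\frac2{2+p}$. There is a constant $\tilde c_1$, independent of $m$ and $\delta$, such that for every $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_\rho)\le\tilde c_1\log(8/\delta)\,m^{-\gamma},$$

*where*

$$\gamma=\begin{cases}\min\Big\{2r\theta,\ \frac{1-\theta+2r\theta}2,\ \frac2{2+p}-(2-2r)\theta,\ \frac{2(1-p\theta)}{2+p}\Big\},&0<r<\frac12,\\[2mm] \min\Big\{\theta,\ \frac12,\ \frac2{2+p}-\theta\Big\},&r\ge\frac12.\end{cases}$$

We deduce it from a stronger statement. From now on, $C_0$ and $C$ are positive constants depending only on $\mathcal X,k,d,r,s$, the bounds in Assumption 2 and the norms $\|g_\rho^{(j)}\|$. The value of $C$ may change from line to line.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. There are constants $C_0,C$ such that for all $m\ge2$, $\lambda\ge C_0m^{-q}\log m$ and $0<\delta<1$, with probability at least $1-\delta$,*

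$$\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_\rho)\le C\Big(\lambda+\frac{\log(1/\delta)}m\Big)^{\min\{2r,1\}}.$$

This compares with the earlier results as follows.

- The exponent $\gamma$ in Theorem 1 never exceeds $\min\{2r,1\}/(2+p)$. Up to a logarithm, Theorem 2 reaches $q\min\{2r,1\}$, which is at least twice as large. We claim no priority for this rate in the single-kernel case, for which see Shi et al. (2019).
- The second theorem of Liu et al. (2020) gives the rate $m^{-2/(2+3p)}$ when $f_\rho^{(j)}\in\mathcal H^{(j)}$, a space not defined in their main text. If that space is read as the range of $T_j^{1/2}$, their rate is the case $r=\frac12$, $\lambda=m^{-2/(2+3p)}$ of Theorem 2.

## 4. Proofs

Proposition 1 bounds the excess risk of every $\pi(f_\alpha)$ by its penalized empirical excess risk. Proposition 2 finds one $\alpha$ for which the latter is small. Since $\hat\alpha$ minimizes that quantity, the theorems follow.

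We use two classical inequalities (Boucheron et al., 2013, Chapter 2). Let $\kappa>0$.

- *Bernstein.* If $Z_1,\dots,Z_m$ are i.i.d. with $|Z_1|\le B$ and $\mathbb EZ_1^2\le\sigma^2$, then $|\frac1m\sum_iZ_i-\mathbb EZ_1|\le\sigma\sqrt{2\kappa/m}+B\kappa/m$ with probability at least $1-2e^{-\kappa}$.
- *Hoeffding.* If $Y_i\in[-1,1]$ are independent and $c_i\in\mathbb R$, then $\sum_ic_i(Y_i-\mathbb EY_i)\le(2\kappa\sum_ic_i^2)^{1/2}$ with probability at least $1-e^{-\kappa}$.

Bernstein's inequality survives dependence on a few sample points.

**Lemma 1.** *Fix $\kappa>0$ and $I\subset\{1,\dots,m\}$ with $|I|\le\kappa$. Let $F$ be a bounded function on $\mathcal X\times\mathcal Y$ that depends on the sample only through $(x_i)_{i\in I}$. With probability at least $1-2e^{-\kappa}$,*

$$\Big|\frac1m\sum_{i=1}^mF(z_i)-\int F\,d\rho\Big|\le\|F\|\sqrt{\frac{2\kappa}m}+3\|F\|_\infty\frac\kappa m.$$

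*Proof.* Keep $F$ unchanged, and replace the evaluation points $z_i$, $i\in I$, by fresh independent copies. The average changes by at most $2\|F\|_\infty\kappa/m$. The evaluation points are now i.i.d. and independent of $F$, so Bernstein's inequality applies conditionally on $(x_i)_{i\in I}$. □

### 4.1. Sample error

**Proposition 1.** *Suppose Assumption 2 holds. There is a constant $C_0$ such that for $m\ge2$ and $\kappa>0$, with probability at least $1-6e^{-\kappa}$, all $\alpha\in\mathbb R^{md}$ satisfy*

$$\|\pi(f_\alpha)-f_\rho\|^2\le4\Delta(f_\alpha)+C_0\frac{\log m}{m^q}\,(1+\|\alpha\|_1)+\frac{112\kappa}m.$$

*Proof.* **Step 1: Taylor expansion.** Partition $\mathbb R^k$ into cubes of side $\eta=m^{-1/(2k+2s)}$, so that $\eta^{-k}=m^{1-q}$ and $\eta^s=m^{1/2-q}$. For each $j$ and each cube $Q$ meeting $\mathcal X^{(j)}$, fix a point $v_{j,Q}\in Q\cap\mathcal X^{(j)}$. List the functions

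$$x\mapsto\mathbf 1_Q(x^{(j)})\,(x^{(j)}-v_{j,Q})^\beta,\qquad|\beta|<s,$$

as $\psi_1,\dots,\psi_N$. They do not depend on the sample, they are bounded by $1$, and $N\le Cm^{1-q}$.

List the $D=md$ functions $x\mapsto K^{(j)}(x_t^{(j)},x^{(j)})$ as $\phi_1,\dots,\phi_D$, and index $\alpha$ accordingly. Applying Assumption 2 on each cube gives

$$\phi_l=\sum_{\nu=1}^Nc_{l\nu}\psi_\nu+e_l,\qquad|c_{l\nu}|\le C,\qquad\|e_l\|_\infty\le Cm^{1/2-q},$$

where each remainder $e_l$ depends on a single sample point. Hence, with $\mu_\nu=\sum_l\alpha_lc_{l\nu}$,

$$f_\alpha=\sum_\nu\mu_\nu\psi_\nu+\sum_l\alpha_le_l,\qquad\|\mu\|_1\le CN\|\alpha\|_1.\tag{2}$$

**Step 2: a union bound.** For $a\in\mathbb Z^N$ and $b\in\mathbb Z^D$, put

$$G_{a,b}=\frac1m\sum_\nu a_\nu\psi_\nu+m^{q-1}\sum_lb_le_l,\qquad \kappa_{a,b}=\kappa+N\log(3m)+\frac{\|a\|_1}m+\|b\|_1\log(3D).$$

Summing geometric series and using $e^{1/m}-1\ge1/m$, we get

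$$\sum_{a,b}e^{-\kappa_{a,b}}=e^{-\kappa}(3m)^{-N}\Big(1+\frac2{e^{1/m}-1}\Big)^N\Big(1+\frac2{3D-1}\Big)^D\le e^{1-\kappa}.$$

Fix $(a,b)$, and write $G=G_{a,b}$ and $\omega=\|\pi(G)-f_\rho\|$. The function

$$F(x,y)=(y-\pi(G)(x))^2-(y-f_\rho(x))^2$$

satisfies $\int F\,d\rho=\omega^2$, $\|F\|\le4\omega$ and $\|F\|_\infty\le4$. It depends on at most $\|b\|_1\le\kappa_{a,b}$ sample points, whose indices are determined by $b$. Its sample mean is $\Delta(\pi(G))$, which is at most $\Delta(G)$ because $|y_i|\le1$. By Lemma 1, outside an event of probability at most $2e^{-\kappa_{a,b}}$,

$$\omega^2\le\Delta(G)+4\omega\sqrt{\frac{2\kappa_{a,b}}m}+\frac{12\kappa_{a,b}}m\le\Delta(G)+\frac{\omega^2}2+\frac{28\kappa_{a,b}}m.$$

Therefore, with probability at least $1-6e^{-\kappa}$,

$$\|\pi(G_{a,b})-f_\rho\|^2\le2\Delta(G_{a,b})+\frac{56\kappa_{a,b}}m\qquad\text{for all }a,b.\tag{3}$$

**Step 3: rounding.** Fix a sample satisfying (3), and fix any $\alpha$. A real number $c$ can be rounded at random to $\lfloor c\rfloor$ or $\lceil c\rceil$ so that the mean is $c$. The result has mean absolute value $|c|$ and variance at most $\min\{1,|c|\}$.

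In this way, round each $m\mu_\nu$ to $a_\nu$ and each $m^{1-q}\alpha_l$ to $b_l$, all independently. Let $G=G_{a,b}$, and let $\mathbb E$ denote expectation over the rounding alone. By (2), at every $x$ we have $\mathbb EG(x)=f_\alpha(x)$ and

$$\operatorname{Var}G(x)\le\frac N{m^2}+m^{q-1}\|\alpha\|_1\max_l\|e_l\|_\infty^2\le Cm^{-q}(1+\|\alpha\|_1)=:V.$$

It follows that $\mathbb E\|G-f_\alpha\|^2\le V$ and $\mathbb E\Delta(G)\le\Delta(f_\alpha)+V$. Moreover,

$$\mathbb E\kappa_{a,b}=\kappa+N\log(3m)+\|\mu\|_1+m^{1-q}\|\alpha\|_1\log(3D)\le\kappa+CmV\log m.$$

Since truncation is 1-Lipschitz, averaging (3) gives

$$\|\pi(f_\alpha)-f_\rho\|^2\le2\,\mathbb E\|f_\alpha-G\|^2+2\,\mathbb E\|\pi(G)-f_\rho\|^2\le4\Delta(f_\alpha)+6V+\frac{112\,\mathbb E\kappa_{a,b}}m.$$

Substituting the value of $V$ and the bound on $\mathbb E\kappa_{a,b}$ completes the proof. □

### 4.2. Approximation and hypothesis errors

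**Proposition 2.** *Suppose Assumption 1 holds, and let $1/m\le\tau\le1$. With probability at least $1-7me^{-m\tau}$, there is $\alpha^*\in\mathbb R^{md}$ such that*

$$\Delta(f_{\alpha^*})+\tau\|\alpha^*\|_1\le C\tau^{\min\{2r,1\}}.$$

*Proof.* We may assume $r\le\frac12$. Otherwise, write $T_j^r=T_j^{1/2}T_j^{r-1/2}$ and absorb the second factor, which has norm at most $1$, into $g_\rho^{(j)}$. Put

$$w_j=(T_j+\tau)^{-1}f_\rho^{(j)},\qquad h_j(u)=L_j^*w_j(u)=\int K^{(j)}(u,v)w_j(v)\,d\rho_j(v).$$

Then $L_jh_j=f_\rho^{(j)}-\tau w_j$. For $\sigma\ge0$ and $0<c\le1$ we have $\sigma^c/(\sigma+\tau)\le\tau^{c-1}$. Taking $c=r$ and $c=r+\frac12$, the spectral theorem gives

$$\|h_j\|_\infty\le\|w_j\|\le C\tau^{r-1},\qquad\|h_j\|=\|T_j^{1/2}w_j\|\le C\tau^{r-1/2}.$$

Define

$$H(x)=\sum_j|h_j(x^{(j)})|,\qquad\Phi(x,\tilde x)=\sum_jh_j(x^{(j)})K^{(j)}(x^{(j)},\tilde x^{(j)}),\qquad g(\tilde x)=\int\Phi(x,\tilde x)\,d\rho(x,y).$$

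We have $|\Phi(x,\tilde x)|\le H(x)$, hence $|g|\le\|H\|$. Also $g-f_\rho=-\tau\sum_jw_j$ almost everywhere, and $|f_\rho|\le1\le\tau^{r-1/2}$. Therefore

$$\|g-f_\rho\|\le C\tau^r,\qquad\|H\|+\|g-f_\rho\|_\infty\le C\tau^{r-1/2},\qquad\|H\|_\infty\le C\tau^{r-1}.\tag{4}$$

Let $\alpha^*$ have entries $h_j(x_t^{(j)})/m$, so that $\|\alpha^*\|_1=\frac1m\sum_tH(x_t)$ and $f_{\alpha^*}=\frac1m\sum_t\Phi(x_t,\cdot)$.

With $\kappa=m\tau\ge1$, the deviation in Lemma 1 is at most $\sqrt{2\tau}\|F\|+3\tau\|F\|_\infty$. Apply the lemma to $H$ and $(g-f_\rho)^2$ with $I=\emptyset$, and to each $\Phi(\cdot,x_i)$ with $I=\{i\}$. By (4), outside an event of probability at most $2(m+2)e^{-m\tau}$,

$$\|\alpha^*\|_1\le C\tau^{r-1/2},\qquad\frac1m\sum_i(g-f_\rho)^2(x_i)\le C\tau^{2r},\qquad\max_i|f_{\alpha^*}(x_i)-g(x_i)|\le C\tau^r.$$

In particular, $S^2:=\frac1m\sum_i(f_{\alpha^*}-f_\rho)^2(x_i)\le C\tau^{2r}$.

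The function $f_{\alpha^*}$ does not involve the responses. Hoeffding's inequality, applied conditionally on $x_1,\dots,x_m$, shows that outside a further event of probability at most $e^{-m\tau}$,

$$\Delta(f_{\alpha^*})=S^2-\frac2m\sum_i(f_{\alpha^*}-f_\rho)(x_i)\,\big(y_i-f_\rho(x_i)\big)\le S^2+S\sqrt{8\tau}.$$

The claim follows because $\tau^{r+1/2}\le\tau^{2r}$ and $2m+5\le7m$. □

### 4.3. Proofs of the theorems

*Proof of Theorem 2.* Take $C_0$ from Proposition 1, and put $\kappa=\log(13m/\delta)$ and $\tau=\lambda+\kappa/m$. Since $\log(13m)/m\le C\lambda$, it suffices to bound the excess risk by $C\tau^{\min\{2r,1\}}$. The excess risk never exceeds $4$, so we may assume $\tau\le1$.

Both propositions then hold together with probability at least $1-(6+7m)e^{-\kappa}\ge1-\delta$. Using Proposition 1, the minimality in (1), and Proposition 2 in turn, we obtain

$$\begin{aligned}\|\pi(f_{\mathbf z})-f_\rho\|^2&\le4\big(\Delta(f_{\hat\alpha})+\lambda\|\hat\alpha\|_1\big)+112\tau\\&\le4\big(\Delta(f_{\alpha^*})+\tau\|\alpha^*\|_1\big)+112\tau\ \le\ C\tau^{\min\{2r,1\}}.\qquad\square\end{aligned}$$

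*Proof of Theorem 1.* Since $\theta<\frac2{2+p}\le q$, Theorem 2 applies to $\lambda=m^{-\theta}$ for all $m\ge m_0$, where $m_0$ does not depend on $\delta$. As $1/m\le\lambda$, we have $\lambda+\log(1/\delta)/m\le\lambda\log(8/\delta)$. So with probability at least $1-\delta$, the excess risk is at most

$$C\log(8/\delta)\,m^{-\theta\min\{2r,1\}}.$$

In both cases $\theta\min\{2r,1\}$ is the first entry of the minimum defining $\gamma$, so it is at least $\gamma$. For $m<m_0$, the excess risk is at most $4$, and we enlarge the constant. □

**Remark 2.** Assumption 2 and the boundedness of $\mathcal X$ enter only in Step 1 of Proposition 1. Without them, that step holds trivially with $N=0$, $e_l=\phi_l$ and $q=\frac12$. Thus Theorem 2 holds with $q=\frac12$ for bounded continuous kernels on any domain. This already covers $\theta=1/(2+p)$, the best choice in Theorem 1.

## 5. Conclusion

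The generalization bound for SSAM follows from a Taylor expansion, unbiased rounding and scalar concentration. For the squared loss, rounding costs only a variance. Both this variance and the complexity of the rounded function grow linearly in $\|\alpha\|_1$, so the penalty absorbs them. No a priori bound on the coefficients is then needed, which shortens the proof and removes the extra terms from the exponent.
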